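\documentclass[a4paper]{siamart220329}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{assumption}{Assumption}

\title{Large-population limit, unstable bumps and slow waves for networks of deterministic leaky integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive a neural field limit for spatially-extended networks of noise-free leaky integrate-and-fire neurons with a hard threshold, exponential synapses and Lipschitz weights of either sign. The limit holds under an Osgood condition, which is satisfied by all bounded initial voltage densities and is optimal among concave moduli. For an even kernel $w$ on the line, we then study symmetric stationary bumps that cross the threshold transversally at two points $\pm a$. If $w(0)+w(2a)>0$, such a bump is unstable for every synaptic rate $\beta$, however small, even when it is spectrally stable in the firing-rate model. Near a nondegenerate bump, travelling waves with $m$ spikes per neuron exist precisely when $0<\Lambda/\beta-\log\log m-\Gamma<1$, up to a margin that vanishes as $m\to\infty$, where $\Lambda>0$ and $\Gamma$ are explicit. Thus, at fixed $\beta$, waves near the bump have boundedly many spikes, and as $\beta\to0$ there are waves whose speed is doubly exponentially small in $1/\beta$.
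\end{abstract}

\section{Introduction}\label{sec:introduction}

Neural field equations describe cortical tissue through firing rates, and their localised solutions, called bumps, are a standard model of working memory \cite{Amari,LaingChow}. One would like to know which field equation a large network of spiking neurons really obeys, and whether its patterns behave as rate models predict.

Rigorous answers have mostly relied on noise. Large-population limits are known for neurons driven by Brownian motion \cite{DIRT} and for spatially-extended networks with random spiking times \cite{CDLO,JSZ}. Avitabile and Davydov \cite{AD} obtain a neural field with stochastic resets from Galves-L\"ocherbach networks under the Poisson Hypothesis. Deterministic quadratic neurons admit an exact reduction \cite{MPR}, which depends on the quadratic form of the dynamics.

The starting point of \cite{AD} is the deterministic leaky integrate-and-fire (LIF) network. In it, $K$ neurons at positions $x_i$ in an interval $D$ evolve by
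\begin{equation}\label{eq:LIF}
\dot V_i=J^K(x_i,t)-V_i,\qquad
J^K(x,t)=I(x,t)+\frac{|D|}{K}\sum_{j=1}^K w(x,x_j)\sum_{t_j^k\le t}\beta e^{-\beta(t-t_j^k)},
\end{equation}
where $t_j^k$ are the times at which $V_j$ reaches $1$ and is reset to $0$. Deriving a mean-field model for \eqref{eq:LIF} is stated in \cite{AD} as an open problem. The formal limit is a transport equation \cite{AvV}. It has been analysed for a single population of pulse-coupled oscillators, whose phases always advance \cite{CDRZ}. In a spatial pattern, however, the input crosses the threshold, and an arbitrarily small perturbation can create or destroy a spike.

The patterns of \eqref{eq:LIF} have been studied through formal continuum models and computation. Laing and Chow \cite{LaingChow} found bumps that match those of a rate model and that lose stability when synapses are too fast. Travelling waves with one or several spikes per neuron were constructed in \cite{Ermentrout,OCRE}. Avitabile, Davis and Wedgwood \cite{ADW} computed waves with many spikes, and observed that they slow down and approach a bump as the number of spikes grows. Their computations suggest that infinitely many such waves coexist at fixed $\beta$.

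The present paper contains three results.
\begin{enumerate}
\item The network \eqref{eq:LIF} converges to a neural field with deterministic resets whenever the solution of the latter satisfies an Osgood condition. This covers all bounded initial voltage densities, the bumps below, and waves with transversal threshold crossings. Without the condition, the limit may fail to exist (\cref{th:limit}).
\item For an even kernel, a symmetric bump with transversal edges at $\pm a$ is unstable in this field for every $\beta>0$, provided $w(0)+w(2a)>0$ (\cref{th:bump}).
\item Near a nondegenerate bump of this kind, waves with a large number $m$ of spikes exist in a window of $\log\log m$ of asymptotic length one, and nowhere else. The window is located explicitly in terms of $1/\beta$ (\cref{th:waves}).
\end{enumerate}

The first result rests on a comparison principle: any small change of the input is dominated by a small shift of the initial voltage. Monotonicity of spike maps goes back at least to \cite{Brette}, and integrated norms were used for LIF error bounds in \cite{ML}.

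The other two results have a common cause. The response of an asynchronous LIF population with input $u>1$ and rate $f(u)$ contains the factor $f(u)/(u-1)$, as in the classical linear theory \cite{Knight,AvV}. At distance $d$ from the edge of a bump this factor is of order $1/(d\log(1/d))$, so its integral diverges like an iterated logarithm. The divergence is absent from rate models and is very hard to see numerically, but at small enough scales it overcomes any synaptic filter.

\Cref{sec:model} defines the field and its patterns. The results are stated in \Cref{sec:results} and proved in \Cref{sec:proofs}.

\section{Formal model definition}\label{sec:model}

We begin with one neuron, with initial voltage $v$ and input $J(t)$. Put $F(t)=\int_0^te^sJ(s)\diff s$. Solving the voltage equation between resets gives the spike times and the voltage:
\begin{equation}\label{eq:spikes}
t_{k+1}=\inf\Big\{t\ge0: v+F(t)-e^t\ge\sum_{l=1}^ke^{t_l}\Big\},\qquad
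V_t=e^{-t}\Big(v+F(t)-\sum_{t_l\le t}e^{t_l}\Big).
\end{equation}
We write $N_t(v,F)=\#\{k:t_k\le t\}$. These formulas make sense for every continuous $F$ and every $v\in\R$, and $V_t<1$ always holds. A neuron with $v\ge1$ fires at time $0$.

\begin{assumption}\label{ass:A}
$D$ is a compact interval, $w$ is Lipschitz on $D\times D$, and $\alpha(t)=\beta e^{-\beta t}$ with $\beta>0$. The external input $I$ is bounded, measurable, and Lipschitz in $x$ uniformly in $t$.
\end{assumption}

The input $I$ includes the current left by spikes emitted before time $0$. A \emph{datum} is a measure $\mu$ of mass $|D|$ on $D\times[-\bar v,\bar v]$, where $\bar v$ is an arbitrary fixed constant. It describes positions and initial voltages.

\begin{definition}[Neural field with deterministic resets]\label{def:field}
A solution on $[0,T]$ with datum $\mu$ is a bounded measurable function $J$ on $D\times[0,T]$ such that
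\begin{equation}\label{eq:field}
\begin{split}
J(x,t)&=I(x,t)+\int_{[0,t]}\alpha(t-s)A(x,\diff s),\\
A(x,t)&=\int w(x,y)N_t(v,F_y)\,\mu(\diff y,\diff v),
\end{split}
\end{equation}
where $F_y(t)=\int_0^te^sJ(y,s)\diff s$ and $A(x,0-)=0$. Its modulus is
\[
\omega(\epsilon)=\epsilon+\sup_{t\le T}\int\big[N_t(v+\epsilon,F_y)-N_t(v-\epsilon,F_y)\big]\mu(\diff y,\diff v).
\]
The solution is \emph{regular} if $\int_0^1\diff\epsilon/\omega(\epsilon)=\infty$.
\end{definition}

The network \eqref{eq:LIF} with initial voltages $v_i$ is the special case of \eqref{eq:field} with datum $\mu^K=\frac{|D|}K\sum_i\delta_{(x_i,v_i)}$. For a general datum, disintegrated as $\mu=\bar\mu(\diff y)\mu_y(\diff v)$, we set
\[
\omega_\mu(\epsilon)=\epsilon+\int\sup_{z\in\R}\mu_y([z,z+\epsilon])\,\bar\mu(\diff y).
\]

We now turn to patterns. Under a constant input $u>1$, a neuron has period and rate
\[
\tau(u)=\log\frac u{u-1},\qquad f(u)=\frac1{\tau(u)}.
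\]
Its stationary voltage law is $\pi_u(\diff v)=f(u)(u-v)^{-1}\diff v$ on $[0,1)$. For $u\le1$ we put $f(u)=0$ and $\pi_u=\delta_u$.

\begin{assumption}\label{ass:B}
The weights are $w(x-y)$, where $w$ is even, $w,w'\in L^1(\R)$, and $w''$ is a finite measure. The background current is a constant $b<1$.
\end{assumption}

This allows differences of Gaussians, as well as the differences of exponentials used in \cite{ADW}.

\begin{definition}[Bump]\label{def:bump}
A bump is an even bounded solution of $U=b+w*f(U)$ such that, for some $a>0$,
\[
U>1\text{ on }(-a,a),\qquad U<1\text{ off }[-a,a],\qquad \sigma:=U'(-a)>0.
\]
Let $X$ be the space of $C^1$ functions that vanish at infinity together with their derivative, and let $\cL p=p-w*(f'(U)p)$. The bump is \emph{nondegenerate} if the kernel of $\cL$ in $X$ is spanned by $U'$.
\end{definition}

For a bump, $f'(U)$ is integrable, so $f(U)$ is continuous and of bounded variation. The same then holds for $U''=w''*f(U)$. We attach to $U$ the datum $\mu_U=\diff y\,\pi_{U(y)}(\diff v)$ on a symmetric interval $D\supset[-2a,2a]$, and the input $I=b+(U-b)e^{-\beta t}$. Note that $U$ is also a steady state of the rate model
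\begin{equation}\label{eq:rate}
\partial_tu=\beta\big(-u+b+w*f(u)\big),
\end{equation}
whose linearisation at $U$ is $-\beta\cL$.

For $r>0$, let $e_r(\xi)=r^{-1}e^{-\xi/r}\mathbf 1_{\{\xi\ge0\}}$. The next definition is the one of \cite{OCRE,ADW}, in our notation.

\begin{definition}[Wave]\label{def:wave}
Given $c>0$ and $\xi_1<\dots<\xi_m$, put
\[
\nu=c\sum_{k=1}^m\delta_{\xi_k},\qquad S=b+w*e_{c/\beta}*\nu,\qquad Y=e_c*S,\qquad V=Y-e_c*\nu .
\]
These form an $m$-spike wave with speed $c$ and profile $S$ if $V<1$ everywhere and $V(\xi_k-)=1$ for all $k$. The wave is \emph{transversal} if $S(\xi_k)>1$ for all $k$.
\end{definition}

In a wave, the neuron at $x$ has input $S(ct-x)$ and voltage $V(ct-x)$. We attach to it the datum $\diff y\,\delta_{V(-y)}(\diff v)$ on an interval $D\supset[-\xi_m,cT-\xi_1]$, and the input $I=b+(S(-x)-b)e^{-\beta t}$.

\section{Main results}\label{sec:results}

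Our first theorem identifies the large-population limit of \eqref{eq:LIF}.

\begin{theorem}[Large-population limit]\label{th:limit}
Let \cref{ass:A} hold.
\begin{enumerate}
\item[(i)] A regular solution $J$ on $[0,T]$ is the only solution with its datum $\mu$. If $\mu^K\to\mu$ weakly, then $J^K\to J$ uniformly on $D\times[0,T]$, and the joint distribution of positions and voltages converges weakly at each time $t\le T$.
\item[(ii)] If $\int_0^1\diff\epsilon/\omega_\mu(\epsilon)=\infty$, there is a regular solution on every $[0,T]$. This holds when the $\mu_y$ have uniformly bounded densities. In that case, if the $(x_i,v_i)$ are independent with law $\mu/|D|$, then
\[
\sup_{t\le T}\E\sup_{x\in D}|J^K(x,t)-J(x,t)|\le C_TK^{-1/2}.
\]
\item[(iii)] Let $\psi$ be a concave increasing bijection of $[0,1]$ with $\int_0^1\diff\epsilon/\psi(\epsilon)<\infty$. For suitable $D,w,I,\beta,T$, there is a solution with $\omega\le2\psi$ on $(0,1)$, and there are networks whose data converge to its datum, such that $J^K$ has no uniform limit.
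\end{enumerate}
\end{theorem}

The data of bumps and waves have atoms in the voltage variable, so part (ii) does not cover them. They are nevertheless limits of finite networks, by part (i) and the following result.

\begin{proposition}\label{pr:regular}
Under \cref{ass:B}, a bump gives a regular solution $J=U$, with $\omega(\epsilon)=O(\epsilon\log\log(1/\epsilon))$. A transversal wave gives a regular solution $J=S(ct-x)$, with $\omega(\epsilon)=O(\epsilon)$.
\end{proposition}

To perturb a bump, add to each voltage in $\mu_U$ an independent uniform variable on $[\epsilon,2\epsilon]$. By \cref{th:limit}, the new datum has a unique global solution $J^\epsilon$, and $J^\epsilon\to U$ on bounded time intervals as $\epsilon\to0$.

\begin{theorem}[Instability of bumps]\label{th:bump}
Let \cref{ass:B} hold, and let $U$ be a bump with $w(0)+w(2a)>0$. There is a constant $C$, depending only on $w$ and $U$, with the following property. For every $\beta>0$ and every
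\[
0<\epsilon<\epsilon_\beta:=\exp\big(-e^{C(1+1/\beta)}\big),
\]
there is a time $t_\epsilon$ at which $J^\epsilon(\pm a,t_\epsilon)\ge1+\epsilon_\beta$. For fixed $\beta$, one has $t_\epsilon=o(\log(1/\epsilon))$ as $\epsilon\to0$.
\end{theorem}

Every translate of $U$ is at most $1$ at one of the points $\pm a$. The solution therefore leaves a fixed neighbourhood of the whole family of translates, and it does so faster than any exponential growth would allow. The condition on $w$ holds, for instance, if $|w(x)|<w(0)$ for $x\ne0$.

To state the result on waves, we associate with a bump the quantities
\begin{gather*}
\Lambda=\frac1\sigma\int_{-a}^af'(U)\,U'^2\diff x>0,\qquad
\Gamma=\frac1\sigma\int_{-a}^a\big((U-\tfrac12)U'\big)'\log\tau(U)\diff x-\Lambda,\\
\Theta(m,\beta)=\frac\Lambda\beta-\log\log m-\Gamma .
\end{gather*}

\begin{theorem}[The window of slow waves]\label{th:waves}
Let \cref{ass:B} hold and let $U$ be a bump.
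\begin{enumerate}
\item[(i)] Consider a sequence of waves, with possibly varying $\beta$, such that $m\to\infty$ and $\|S-U\|_\infty\to0$. Then $\beta\log\log m\to\Lambda$. In particular, no such sequence exists at fixed $\beta$.
\end{enumerate}
Suppose also that $U$ is nondegenerate, and let $\epsilon\in(0,1/2)$. There are $m_0,\delta_0,C>0$ such that the following holds for all $m\ge m_0$ and all $\beta>0$.
\begin{enumerate}
\item[(ii)] If there is an $m$-spike wave with $\|S-U\|_\infty\le\delta_0$, then $-\epsilon\le\Theta(m,\beta)\le1+\epsilon$.
\item[(iii)] If $\epsilon\le\Theta(m,\beta)\le1-\epsilon$, there is a transversal $m$-spike wave with
\[
\|S-U\|_\infty+\Big|cm-\int f(U)\Big|\le C\,\frac{\log\log m}m .
\]
\end{enumerate}
\end{theorem}

Put $M_\beta=\exp\exp(\Lambda/\beta-\Gamma)$. As $\beta\to0$, the large spike numbers that occur near a nondegenerate bump fill the range from $M_\beta^{1/e+o(1)}$ to $M_\beta^{1+o(1)}$. The exponent $1/e$ does not depend on the kernel. The waves of part (iii) have speeds with $\log\log(1/c)=\Lambda/\beta+O(1)$.

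The hypotheses of both theorems are compatible with stability in the rate model.

\begin{proposition}\label{pr:example}
There are $w$ and $b$ satisfying \cref{ass:B} and a nondegenerate bump with $w(0)+w(2a)>0$ such that the linearisation of \eqref{eq:rate} has, apart from the simple eigenvalue $0$, its spectrum in the open left half-plane.
\end{proposition}

We do not prove an upper bound on how far the solutions in \cref{th:bump} eventually move, and we do not address the stability of the waves. In particular, \cref{th:bump} is consistent with the apparently stationary bumps seen in simulations with slow synapses.

\section{Proofs}\label{sec:proofs}

Throughout, $C$ denotes a constant that may change from line to line.

\subsection{Proof of \cref{th:limit}}

\begin{lemma}[Comparison]\label{lem:comparison}
If $v+F\le\tilde v+\tilde F$ on $[0,t]$, then $\tilde t_k\le t_k$ whenever $t_k\le t$. In particular, $N_t(v,F)\le N_t(\tilde v,\tilde F)$. Moreover, $N_t(v,F)\le\sup_{s\le t}(v+F(s))_+$.
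\end{lemma}

\begin{proof}
Suppose that $t_{k+1}\le t$ and that $\tilde t_l\le t_l$ for $l\le k$. At $s=t_{k+1}$,
\[
\tilde v+\tilde F(s)-e^s\ge v+F(s)-e^s\ge\sum_{l\le k}e^{t_l}\ge\sum_{l\le k}e^{\tilde t_l},
\]
so $\tilde t_{k+1}\le t_{k+1}$. The last claim follows from $v+F(t_k)\ge\sum_{l\le k}e^{t_l}\ge k$.
\end{proof}

Let $g$ be the derivative of $t\mapsto\int_0^te^{s-t}\alpha(s)\diff s$. Then $g(0)=\beta$, $|g|\le\beta$ and $|g'|\le\beta(1+\beta)$. Integrating \eqref{eq:field} by parts gives
\begin{align}
F_x(t)&=\int_0^te^sI(x,s)\diff s+e^t\int_0^tg(t-s)A(x,s)\diff s,\label{eq:F}\\
J(x,t)&=I(x,t)+\beta A(x,t)-\beta\int_0^t\alpha(t-s)A(x,s)\diff s.\label{eq:J}
\end{align}
By \cref{lem:comparison} and Gronwall's lemma, $F$ and $N$ are bounded on $[0,T]$ uniformly in the datum, and $F_x$ is uniformly Lipschitz in $x$. In particular, spikes cannot accumulate in a finite network, which is therefore well defined for all times.

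\emph{Part (i).} Let $\tilde J$ be a solution with datum $\tilde\mu$. Suppose that $\mu$ and $\tilde\mu$ have a coupling $\Pi$ under which $|y-\tilde y|+|v-\tilde v|\le\delta$ outside a set of mass at most $\delta$. Put
\[
\Delta(t)=\sup_{x\in D,\,s\le t}|\tilde F_x(s)-F_x(s)|,\qquad \Delta_\delta(t)=\Delta(t)+C_0\delta,
\]
with $C_0$ large. Outside the exceptional set, $|\tilde v+\tilde F_{\tilde y}-v-F_y|\le\Delta_\delta(t)$ on $[0,t]$. By \cref{lem:comparison}, both spike counts then lie between $N_t(v-\Delta_\delta(t),F_y)$ and $N_t(v+\Delta_\delta(t),F_y)$. Since $\delta\le\omega(\Delta_\delta(t))$, we get
\begin{equation}\label{eq:stab}
\int|\tilde N_t-N_t|\diff\Pi+\sup_x|\tilde A(x,t)-A(x,t)|\le C\omega(\Delta_\delta(t)).
\end{equation}
Now \eqref{eq:F} gives $\Delta_\delta(t)\le C_0\delta+C\int_0^t\omega(\Delta_\delta(s))\diff s$. As $\omega$ is nondecreasing, Osgood's lemma yields
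\[
\int_{C_0\delta}^{\Delta_\delta(T)}\frac{\diff\epsilon}{\omega(\epsilon)}\le CT .
\]
By regularity, $\Delta_\delta(T)$ and $\omega(\Delta_\delta(T))$ tend to $0$ with $\delta$, uniformly in $\tilde\mu$. So does $\|\tilde J-J\|_\infty$, by \eqref{eq:J} and \eqref{eq:stab}. So does $\int|\tilde V_t-V_t|\diff\Pi$, because
\[
V_t=e^{-t}(v+F(t))-N_t+\int_0^te^{s-t}N_s\diff s .
\]
Taking $\tilde\mu=\mu$ proves uniqueness. If $\mu^K\to\mu$ weakly, Skorokhod's representation theorem provides couplings with $\delta\to0$, which proves convergence.

\emph{Part (ii).} For each $k$, the set $\{v:N_t(v-\epsilon,F_y)<k\le N_t(v+\epsilon,F_y)\}$ lies in an interval of length $2\epsilon$, by \cref{lem:comparison}. If $F$ and $\epsilon$ are bounded, only boundedly many $k$ occur. Hence
\begin{equation}\label{eq:modulus}
\int\big[N_t(v+\epsilon,F_y)-N_t(v-\epsilon,F_y)\big]\diff\mu\le C\omega_\mu(\epsilon),
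\end{equation}
and every solution is regular.

For existence, view the right-hand side of \eqref{eq:F} as a map of $F\in C(D\times[0,T])$. For large $M$ it preserves the set $\{|F_x(t)|\le Me^{Mt}\}$, and its values on this set are uniformly Lipschitz. It is continuous by \cref{lem:comparison} and \eqref{eq:modulus}, since $\omega_\mu(0+)=0$. Schauder's theorem gives a fixed point, and \eqref{eq:J} then defines a solution.

For bounded densities, $\omega_\mu(\epsilon)\le C\epsilon$. Define $\Delta$ as above with $\tilde J=J^K$. \Cref{lem:comparison} and \eqref{eq:modulus} give
\begin{align*}
\sup_x|A^K-A|(x,t)\le C\Delta(t)&+C\sup_{|\epsilon|\le C}\Big|\int N_t(v+\epsilon,F_y)\diff(\mu^K-\mu)\Big|\\
&+\sup_x\Big|\int w(x,y)N_t(v,F_y)\diff(\mu^K-\mu)\Big|.
\end{align*}
For each $k$, the sets $\{(y,v):N_t(v+\epsilon,F_y)\ge k\}$ are nested in $\epsilon$. The first supremum therefore has mean $O(K^{-1/2})$, by the Dvoretzky--Kiefer--Wolfowitz inequality. The second is controlled by the $H^1(D)$ norm in $x$ of a centred empirical mean, whose second moment is $O(1/K)$. Gronwall's lemma in \eqref{eq:F} gives $\E\Delta(T)\le CK^{-1/2}$, and \eqref{eq:J} gives the claim.

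\emph{Part (iii).} Take $D=[0,1]$, $w=I=1$, $\beta=1$, $T=\int_0^1\diff\epsilon/\psi$, and initial voltage $1-\psi^{-1}(x)$ at position $x$. Then $J=1$ is a solution, with $\omega(\epsilon)=\epsilon+\psi(\epsilon)\le2\psi(\epsilon)$ for $\epsilon<1$.

If $x_i=i/K$, no neuron fires and $J^K=1$. If $x_i=(i-1)/K$, the first neuron fires at time $0$, so $G(t)=\int_0^te^s(J^K-1)\diff s$ is positive for $t>0$. While $G\le1$, all neurons with $x_i\le\psi(G(t))$ have fired by time $t$, so $G'\ge A^K\ge\psi(G)$. Hence $G(T)\ge1$ for every $K$. Alternating the two grids gives the required sequence. \hfill$\square$

\subsection{Proof of \cref{pr:regular}}

For $u>1$, the phase
\[
\Phi_u(v)=f(u)\log\frac{u}{u-v}
\]
is uniform on $[0,1)$ under $\pi_u$. With constant input $u$, the count is $N_t=\lfloor\Phi_u(v)+tf(u)\rfloor$, whose mean is $tf(u)$. For a bump this gives $A=t(U-b)$, so $J=U$ solves \eqref{eq:field}.

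For $\epsilon\le1$, we have
\begin{equation}\label{eq:top}
\sup_z\pi_u([z,z+\epsilon])=\pi_u([1-\epsilon,1))=f(u)\log\Big(1+\frac\epsilon{u-1}\Big).
\end{equation}
For any fixed $\rho\in(0,a]$,
\begin{equation}\label{eq:edge}
\int_{a-\rho}^af(U)\log\Big(1+\frac\epsilon{U-1}\Big)\diff y\sim\frac\epsilon\sigma\log\log\frac1\epsilon\qquad(\epsilon\to0).
\end{equation}
Indeed, put $d=a-y$. The range $d\le\epsilon$ contributes $O(\epsilon)$. On the rest, replacing $\log(1+z)$ by $z$ costs $O(\epsilon)$, and $f(U)/(U-1)\sim1/(\sigma d\log(1/d))$ as $d\to0$.

By the argument for \eqref{eq:modulus}, the positions in $(-a,a)$ thus contribute $O(\epsilon\log\log(1/\epsilon))$ to $\omega(\epsilon)$. The positions with $1-\epsilon\le U\le1$ have measure $O(\epsilon)$. At the remaining positions, neither shifted neuron fires.

For a wave, $cV'=S-V$ between spikes, so the neuron at $y$ with input $S(ct-y)$ fires exactly when $ct-y=\xi_k$. Hence $\partial_tA(x,t)=(w*\nu)(ct-x)$, and \eqref{eq:field} follows from $S+(c/\beta)S'=b+w*\nu$.

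If the wave is transversal, the voltage reaches $1$ with positive slope at each $\xi_k$, and it is bounded away from $1$ outside left neighbourhoods of these points. By induction in \eqref{eq:spikes}, a small shift $\pm\epsilon$ of the initial voltage moves each spike by $O(\epsilon)$ and creates no other, uniformly in $y$. The counts at time $t$ can then differ only if $ct-y$ is within $O(\epsilon)$ of some $\xi_k$. Thus $\omega(\epsilon)=O(\epsilon)$. \hfill$\square$

\subsection{Proof of \cref{th:bump}}

We show that the excess of spikes near the edges feeds itself and dominates all other terms. In this proof, constants depend only on $w$ and $U$.

Let $\zeta\in[\epsilon,2\epsilon]$ be the added variable, and let $F^\epsilon$ correspond to $J^\epsilon$. Define
\[
p(x,t)=\int_0^te^{s-t}\big(J^\epsilon(x,s)-U(x)\big)\diff s,\qquad
B(y,t)=\E N_t(v+\zeta,F^\epsilon_y)-tf(U(y)),
\]
where $v$ has law $\pi_{U(y)}$. Both functions are even in space, by uniqueness. The perturbation changes $v+F_y(t)$ by $e^tP(y,t)$, where $P=\zeta e^{-t}+p$. By \eqref{eq:F},
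\begin{equation}\label{eq:p}
\begin{split}
p(x,t)&=\beta W(x,t)+\int_0^tg'(t-s)W(x,s)\diff s,\\
W(x,t)&=\int_0^t\!\!\int_Dw(x-y)B(y,s)\diff y\diff s .
\end{split}
\end{equation}
Choose $\rho\in(0,a)$ and $w_*\in(0,1]$ such that $w(x-y)+w(x+y)\ge w_*$ for all $x,y\in Z:=[a-\rho,a+\rho]$. Put
\[
q(t)=\epsilon+\beta\int_0^t\!\!\int_ZB\diff y\diff s,\qquad M=2\|w\|_\infty+3,\qquad q_0=\exp\big(-e^{C_1(1+1/\beta)}\big),
\]
where $C_1$ is a large constant. Suppose that $\epsilon\le w_*q_0/4$. Let $t^*$ be the supremum of the times up to which
\begin{equation}\label{eq:cone}
q\le q_0,\qquad \epsilon e^{-t}+p\ge\tfrac12w_*q\ \text{ on }Z,\qquad 2\epsilon+|p|\le Mq\ \text{ on }D .
\end{equation}
All terms are continuous and the inequalities are strict at $t=0$, so $t^*>0$. In the next three steps, $t\le t^*$.

\emph{The edge.} For $y\in Z$ we have $P\ge0$ on $[0,t]$. By \cref{lem:comparison}, all spikes are advanced, and $B(y,t)\ge0$. If a neuron has the same count at time $t$ as without perturbation, \eqref{eq:spikes} gives $1>V_t\ge V_t^0+P(y,t)$, where $V_t^0$ is its unperturbed voltage. So every neuron with $V_t^0\ge1-w_*q(t)/2$ has fired an extra spike. Since $V_t^0$ has law $\pi_{U(y)}$, \eqref{eq:top} and \eqref{eq:edge} give, almost everywhere,
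\begin{equation}\label{eq:growth}
q'\ge\frac{w_*}{4\sigma}\,\beta q\log\log\frac1q\ge\kappa q,\qquad \kappa:=\frac{w_*C_1}{4\sigma}(1+\beta).
\end{equation}
We take $C_1$ so large that $\kappa\ge1+\beta$. For $s\le t$, we then have $q(s)\le q(t)e^{-\kappa(t-s)}$, and $|P(y,s)|\le\eta e^{s-t}$ with $\eta=Mq(t)$.

\emph{Away from the edge.} If $|y|>a+\rho$, then $U(y)+Mq_0<1$ for $C_1$ large. No spike occurs, and $B(y,t)=0$.

If $|y|<a-\rho$, then $u=U(y)$ is bounded away from $1$. By \cref{lem:comparison}, the count lies between the two counts obtained with $P=\pm\eta e^{s-t}$. These correspond to an initial shift $\pm\eta e^{-t}$ and an input $u\pm2\eta e^{s-t}$. For either sign, the lifted phase $N_s+\Phi_u(V_s)$ starts at $\Phi_u(v)+O(\eta)$, is continuous across spikes, and has derivative $f(u)+O(\eta e^{s-t})$. At time $t$ it equals $\Phi_u(v)+tf(u)+O(\eta)$. The count is at least the integer part of the lifted phase, with equality for the plus sign, for which $V_s\ge0$. Averaging over the uniform variable $\Phi_u(v)$ gives $|B(y,t)|\le Cq(t)$.

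\emph{Closing the estimates.} By evenness and the previous step,
\[
\beta W(x,t)=\beta\int_0^t\!\!\int_Z\big[w(x-y)+w(x+y)\big]B(y,s)\diff y\diff s+O\big(\beta q(t)/\kappa\big).
\]
The first term has modulus at most $2\|w\|_\infty q$, and it is at least $w_*(q-\epsilon)$ for $x\in Z$. In particular $|\beta W|\le Cq$, so the term containing $g'$ in \eqref{eq:p} is $O((1+\beta)q/\kappa)$. Also $\epsilon(1-e^{-t})\le\epsilon t\le q/\kappa$. Therefore
\[
\epsilon e^{-t}+p\ge(w_*-C/C_1)\,q\ \text{ on }Z,\qquad 2\epsilon+|p|\le(M-1+C/C_1)\,q\ \text{ on }D,
\]
where $C$ does not depend on $C_1$. For $C_1$ large, the last two inequalities in \eqref{eq:cone} thus remain strict up to $t^*$.

By \eqref{eq:growth},
\[
t^*\le\frac{4\sigma}{w_*\beta}\int_\epsilon^{q_0}\frac{\diff q}{q\log\log(1/q)}=o\big(\log(1/\epsilon)\big).
\]
So $t^*$ is finite and $q(t^*)=q_0$. Then $p(a,t^*)\ge w_*q_0/2-\epsilon\ge w_*q_0/4$. By the definition of $p$, we have $J^\epsilon(a,t)\ge1+w_*q_0/4$ for some $t\le t^*$. It remains to choose the constant in the theorem so that $\epsilon_\beta\le w_*q_0/4$ for all $\beta$. \hfill$\square$

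\subsection{Proof of \cref{th:waves}}

We first compute the spikes of a neuron that crosses a given profile slowly. We then derive an identity that every wave satisfies, and finally solve for the profile.

Let $Y=U+p$, with $p\in X$ and $\|p\|_{C^1}\le\delta$. Let $c>0$ and $L=\log(1/c)$. Until the end of \cref{lem:balance}, $c$ and $\delta$ are small, constants do not depend on $c,\delta,p,\beta$, and $o(1)$ refers to the limit $(c,\delta)\to0$.

The function $Y-1$ has exactly two zeros, $a_\pm=\pm a+O(\delta)$. Put $\xi_1=a_-$. Given $\xi_k$, let $\xi_{k+1}$ be the first zero after $\xi_k$, if there is one, of
\begin{equation}\label{eq:G}
G_k(\xi)=Y(\xi)-1-Y(\xi_k)e^{-(\xi-\xi_k)/c}.
\end{equation}
We call $\xi_1,\dots,\xi_m$ the spikes of $(Y,c)$. With $\nu$ as in \cref{def:wave}, set
\[
r=c/\beta,\qquad\gamma=e_r*e_c,\qquad\tilde\nu=\gamma*\nu .
\]
In a wave, $V=Y$ before $\xi_1$, and $V-1=G_k$ from $\xi_k$ to the next spike. Hence $(Y,c)$ comes from a wave if and only if its spikes satisfy
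\begin{equation}\label{eq:wave}
Y=b+w*\tilde\nu .
\end{equation}

Let $h_k=\xi_{k+1}-\xi_k$. Let $n$ be the function equal to $c/h_k$ on each cell $[\xi_k,\xi_{k+1})$ and to $0$ elsewhere. The fraction of a cycle that remains after the last spike is
\[
\theta=\frac1c\int_{\xi_m}^{a_+}f(Y).
\]

\begin{lemma}[Slow passage]\label{lem:passage}
The spikes satisfy
\[
h_k\ge c/C,\qquad \sum_kh_k^2\le Cc,\qquad 0\le\theta\le1+o(1),\qquad \|n-f(Y)\|_1\le Cc\log L .
\]
For each fixed $\phi\in C^1(\R)$,
\begin{equation}\label{eq:passage}
\begin{split}
\frac1c\int\phi\,\big(n-f(Y)\big)={}&\frac{\phi(-a)-\phi(a)}2\log L-\theta\phi(a)\\
&+\int_{-a}^a\big(\phi\,(U-\tfrac12)\big)'\log\tau(U)+O(\delta\log L)+o(1).
\end{split}
\end{equation}
If $\theta$ is bounded below by a positive constant and $c,\delta$ are small enough, then $Y+cY'>1$ at every spike. In that case $m$ is locally constant and the spikes are continuous as functions of $(p,c)$.
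\end{lemma}

\begin{proof}
On $(a_-,a_+)$, let $d(\xi)$ be the distance to the nearer endpoint, and let $\cT=\tau(Y)$. Then $Y-1$ is comparable to $d$, and
\[
\cT=\log(1/d)+O(1),\qquad \cT\ge1/C,\qquad|\cT'|\le C/d .
\]
By \eqref{eq:G},
\begin{equation}\label{eq:h}
\frac{h_k}c=\log\frac{Y(\xi_k)}{Y(\xi_{k+1})-1}=\cT(\xi_{k+1})+O(h_k),
\end{equation}
which gives $h_k\ge c/C$. If $C_0$ is a large constant and $\xi=\xi_k+c(L+C_0)$ satisfies $\xi\le a_+-c$, then $d(\xi)\ge c$, so $G_k(\xi)>0$. All spikes lie before $a_+$, and it follows that
\begin{equation}\label{eq:hmax}
h_k\le c(L+C),\qquad a_+-\xi_m\le c(L+C).
\end{equation}
Let $\xi_i$ and $\xi_j$ be the first and last spikes with $d\ge cL$. By \eqref{eq:hmax}, both have $d\le3cL$.

\emph{Outer cells.} For a cell outside $[\xi_i,\xi_j]$, \eqref{eq:h} and \eqref{eq:hmax} give $h_k/c=L+O(\log L)$. Thus $n=1/L+O(L^{-2}\log L)$ there. On $\{d\le3cL\}$ we have $|f(Y)-1/L|\le CL^{-2}(1+|\log(d/c)|)$, and the integral of this bound is $O(cL^{-1}\log L)$. Consequently
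\begin{equation}\label{eq:outer}
\frac1c\int_{[\xi_1,\xi_i]\cup[\xi_j,\xi_m]}|n-f(Y)|=o(1),\qquad\theta=\frac{a_+-\xi_m}{cL}+o(1)\le1+o(1).
\end{equation}
The interval $[\xi_m,a_+]$, on which $n=0$, contributes $-\theta\phi(a)+o(1)$ to \eqref{eq:passage}.

\emph{Inner cells.} On a cell in $[\xi_i,\xi_j]$ we have $h_k\le2d$. So $d$ and $\cT$ vary by bounded factors on the cell, and $h_k\le Cc\cT$. Since $\int\cT\le C$, and there are boundedly many outer cells, this gives $\sum h_k^2\le Cc$. On an inner cell, \eqref{eq:h} yields the exact formula
\begin{equation}\label{eq:exact}
\frac{n-f(Y)}c(\xi)=\frac{\cT(\xi)-h_k/c}{h_k\cT(\xi)}
=\frac1{h_k\cT(\xi)}\Big(\int_{\xi_k}^\xi\frac{Y'}Y+\int_\xi^{\xi_{k+1}}\frac{Y'}{Y-1}\Big).
\end{equation}
This is $O(1/(d\cT))$, and the integral of $1/(d\cT)$ over $\{d\ge cL\}$ is $O(\log L)$. Together with \eqref{eq:outer}, this proves the bound on $\|n-f(Y)\|_1$.

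On the cell, $\phi/\cT$ oscillates by $O(h_k/(d\cT))$. The function $Y'$ oscillates by at most $2\delta+Ch_k$, so $Y'/Y$ and $Y'/(Y-1)$ oscillate by $O(\delta/d+h_k/d^2)$. Freezing these three factors in \eqref{eq:exact} gives
\[
\frac1c\int_{\xi_k}^{\xi_{k+1}}\phi\,(n-f(Y))=\int_{\xi_k}^{\xi_{k+1}}\Big[\frac\phi{2\cT}\Big(\frac{Y'}Y+\frac{Y'}{Y-1}\Big)+O\Big(\frac\delta{d\cT}+\frac c{d^2}\Big)\Big].
\]
The errors sum to $O(\delta\log L+1/L)$. Since $\cT'=-Y'/(Y(Y-1))$, the main terms sum to
\[
-\int_{\xi_i}^{\xi_j}\phi\,(Y-\tfrac12)(\log\cT)'
=-\Big[\phi\,(Y-\tfrac12)\log\cT\Big]_{\xi_i}^{\xi_j}+\int_{\xi_i}^{\xi_j}\big(\phi\,(Y-\tfrac12)\big)'\log\cT .
\]
At the two endpoints, $\log\cT=\log L+o(1)$ and $\phi\,(Y-\frac12)=\frac12\phi(\mp a)+O(\delta+cL)$. The last integral converges to the one in \eqref{eq:passage}, because the functions $\log\cT$ are uniformly integrable. This proves \eqref{eq:passage}.

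\emph{Transversality.} At a zero of $G_k$, we have $cG_k'=Y+cY'-1$. The right-hand side is positive on $[a_-,a_+-Cc]$, since $Y'>0$ near $a_-$. If $\theta$ is bounded below, \eqref{eq:outer} shows that all spikes lie in this interval. So each spike is a simple first zero. Moreover, $G_m<0$ on $[\xi_m,\infty)$, and $G_m\to b-1<0$ at infinity. These properties persist under small changes of $(p,c)$, and the spikes move continuously.
\end{proof}

We use two cases of \eqref{eq:passage}. For $\phi=1$, the integral on the right vanishes by symmetry, and $\int n=c(m-1)$. Hence
\begin{equation}\label{eq:count}
m-1+\theta=\frac1c\int f(Y)+O(\delta\log L)+o(1).
\end{equation}
For $\phi=U'$, we may replace $U'$ by $Y'$ on the left at a cost $O(\delta\log L)$. Since $\int Y'f(Y)=0$, we obtain
\begin{equation}\label{eq:lead}
\frac1c\int Y'n=\sigma(\log L+\theta+\Gamma+\Lambda)+O(\delta\log L)+o(1).
\end{equation}

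We next record the linear theory at the bump. Let $\ell(p)=\int f'(U)U'p$, and let $X_0$ be the kernel of $\ell$ in $X$. Fix $\chi\in C_c^\infty(\R)$ with $\ell(\chi)=-\int\chi'f(U)=1$.

\begin{lemma}\label{lem:linear}
For every $u_0\in L^1$, the set $\{w*u:|u|\le u_0\}$ is relatively compact in $X$. As $p\to0$ in $X$,
\[
\|f(U+p)-f(U)-f'(U)p\|_1=o(\|p\|_{C^1}).
\]
If $U$ is nondegenerate, then $\cL$ is an isomorphism of $X_0$.
\end{lemma}

\begin{proof}
Convolution with $w$ is bounded from $L^1$ to $X$. By truncation, we may thus assume that $u_0$ is bounded and compactly supported. Then $w''*u$ is uniformly bounded, while $w*u$ and $w'*u$ decay uniformly at infinity, so the Arzel\`a--Ascoli theorem applies.

Next, $f(U+p)-f(U)=p\int_0^1f'(U+sp)\diff s$. The bound $0\le f'(Y)\le C/(d\cT^2)$ shows that the functions $f'(Y)$ are uniformly integrable. Hence $f'(U+p)\to f'(U)$ in $L^1$, which gives the second claim.

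By the first claim, $\cL$ is Fredholm of index zero. Since $w$ is even and $\cL U'=0$, we have $\ell\circ\cL=0$. If $U$ is nondegenerate, the range of $\cL$ is therefore $X_0$. Finally $\ell(U')=\sigma\Lambda>0$, so $X=X_0\oplus\R U'$.
\end{proof}

Define
\[
R=w*\big(\tilde\nu-f(U)-f'(U)p\big),\qquad\cE(u)=-\int(w''*u)\,u .
\]
Then \eqref{eq:wave} reads $\cL p=R$. The quadratic form $\cE$ is bounded on $L^2$, and $\cE(f(U))=-\int U''f(U)=\sigma\Lambda$.

\begin{lemma}[Balance]\label{lem:balance}
Suppose that $r\le1/2$. Then $0\le\tilde\nu\le Ce^{-|\xi|}$, so that $|\cE(\tilde\nu)|\le C$, and
\begin{align}
\|R\|_{C^1}&\le C(c\log L+r)+o(1)\|p\|_{C^1},\label{eq:R}\\
\cE(\tilde\nu)&=\sigma\Lambda+O\big(\beta^{3/2}+c\log L+r+\delta\big).\label{eq:E}
\end{align}
If moreover $\cL p=R-\lambda\chi$ with $|\lambda|\le1$, then
\begin{equation}\label{eq:balance}
\begin{split}
\sigma(\log L+\theta+\Gamma+\Lambda)={}&\Big(1+\frac1\beta\Big)\cE(\tilde\nu)+\frac\lambda c\big(1+o(1)\big)\\
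&+O\big(\delta\log L+\min(1,\beta)\big)+o(1).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Since $h_k\ge c/C$, both $n$ and $e_c*\nu$ are at most $Ce^{-|\xi|}$. The same then holds for $\gamma*n$ and $\tilde\nu$. From $r\tilde\nu'=e_c*\nu-\tilde\nu$ we also get $|\tilde\nu'|\le C/r$.

All primitives below are taken from $-\infty$. The primitive of $\nu-n$ takes values in $[0,c]$. Write
\[
\tilde\nu-f(Y)=\gamma*(\nu-n)+\gamma*(n-f(Y))+\big(\gamma*f(Y)-f(Y)\big).
\]
By \cref{lem:passage}, this function has a primitive bounded by $C(c\log L+r)$. Since $w'\in L^1$ and $w''$ is a finite measure, the same bound holds for $\|w*(\tilde\nu-f(Y))\|_{C^1}$. With \cref{lem:linear}, this proves \eqref{eq:R}.

Now write $\tilde\nu-f(U)=z_1+z_2$, with $z_1=\gamma*(\nu-n)$ and $z_2=\gamma*n-f(U)$. The total variation of $\gamma$ is at most $2/r$, so $|z_1|\le\min(2\beta,Ce^{-|\xi|})$ and $\|z_1\|_2^2\le C\beta^{3/2}$. The primitive of $z_1$ is bounded by $c$ and $U''$ has bounded variation, so $\int U''z_1=O(c)$. The function $z_2$ is bounded, and $\|z_2\|_1\le C(c\log L+\delta+r)$ because $f(U)$ has bounded variation. Then \eqref{eq:E} follows from
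\[
\cE(\tilde\nu)=\sigma\Lambda-2\int U''(z_1+z_2)+\cE(z_1+z_2).
\]

The last hypothesis means that $Y=b+w*\tilde\nu-\lambda\chi$. We compute $\sum_kY'(\xi_k)$ in two ways. First, $|Y''|\le C$ and $|Y'''|\le C/r$. The trapezoidal rule on each cell gives
\[
\sum_{k=1}^mY'(\xi_k)=\frac1c\int Y'n+\frac{Y'(\xi_1)+Y'(\xi_m)}2+O\Big(\min\Big(\sum_kh_k,\ \frac1r\sum_kh_k^2\Big)\Big).
\]
The first term is given by \eqref{eq:lead}, the second is $o(1)$, and the third is $O(\min(1,\beta))$.

Second, $\nu=\tilde\nu+(c+r)\tilde\nu'+cr\tilde\nu''$ as measures. Since $w'$ is odd,
\[
\int(w'*\tilde\nu)\,\tilde\nu=0,\qquad\int(w'*\tilde\nu)\,\tilde\nu''=-\int(w'*\tilde\nu')\,\tilde\nu'=0 .
\]
Also $\int(w'*\tilde\nu)\tilde\nu'=\cE(\tilde\nu)$. Therefore
\[
\sum_{k=1}^mY'(\xi_k)=\frac1c\int Y'\diff\nu=\Big(1+\frac1\beta\Big)\cE(\tilde\nu)-\frac\lambda c\int\chi'\diff\nu .
\]
As $\int\chi'\diff\nu\to\int\chi'f(U)=-1$, this proves \eqref{eq:balance}.
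\end{proof}

We can now prove the three parts of the theorem.

\emph{Part (i).} Between spikes, $cV'=S-V$. So spikes occur only in $\{S\ge1\}$, and their spacing is at least $c\,\tau(\max S)$. Hence $c(m-1)\le C$ and $c\to0$. On compact subsets of $(-a,a)$, comparison with constant inputs shows that spikes recur with spacing $c\,\tau(U)(1+o(1))$. The lower bound on the spacing controls the mass of $\nu$ near $\pm a$. It follows that the primitive of $\nu-f(U)$ tends to $0$ uniformly. In particular,
\[
cm\to\int f(U),\qquad\log L=\log\log m+o(1),\qquad b+w*\nu\to U\ \text{ in }W^{1,\infty}.
\]
Since $S=e_r*(b+w*\nu)$, we get $\|e_r*U-U\|_\infty\to0$. At a maximum point of $U$, we have $U-e_r*U\ge e^{-2a/r}(\max U-1)$. So $r\to0$, and $Y=\gamma*(b+w*\nu)\to U$ in $C^1$.

We may thus apply \eqref{eq:balance} with $\lambda=0$, which gives
\[
\sigma\log L\,(1+o(1))=(1+1/\beta)\,\cE(\tilde\nu).
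\]
As $\cE(\tilde\nu)$ is bounded, $\beta\to0$. Then $\cE(\tilde\nu)\to\sigma\Lambda$ by \eqref{eq:E}, and $\beta\log L\to\Lambda$.

\emph{Part (ii).} It suffices to show that, along any sequence as in part (i), the distance from $\Theta(m,\beta)$ to $[0,1]$ tends to $0$. Since $\ell(U')>0$, we can translate each wave by $o(1)$ so that $p=Y-U\in X_0$. By part (i), $r=O(c\log L)$. The equation $\cL p=R$, \cref{lem:linear} and \eqref{eq:R} then give
\begin{equation}\label{eq:delta}
\|p\|_{C^1}\le Cc\log L .
\end{equation}
Take $\delta=\|p\|_{C^1}$. By \eqref{eq:E}, $(1+1/\beta)\cE(\tilde\nu)=(1+1/\beta)\sigma\Lambda+o(1)$. So \eqref{eq:balance} becomes $\Theta(m,\beta)=\theta+o(1)$, and $0\le\theta\le1+o(1)$ by \cref{lem:passage}.

\emph{Part (iii).} Let $m$ be large and $\Theta=\Theta(m,\beta)\in[\epsilon,1-\epsilon]$. Consider the closed convex set
\[
\mathcal K=\big\{(p,\vartheta):p\in X_0,\ \|p\|_{C^1}\le m^{-1/2},\ \epsilon/2\le\vartheta\le1-\epsilon/2\big\}.
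\]
For $(p,\vartheta)\in\mathcal K$, put $Y=U+p$, $\delta=m^{-1/2}$ and
\[
c=\frac1{m-1+\vartheta}\int f(Y).
\]
All estimates below are uniform on $\mathcal K$ and in $\Theta$. We have $c\asymp1/m$, $\log L=\log\log m+o(1)$, $\beta\log L\to\Lambda$ and $r=O(c\log L)$.

Let $m'$ be the number of spikes of $(Y,c)$. By \eqref{eq:count}, $m'+\theta=m+\vartheta+o(1)$. Since $0\le\theta\le1+o(1)$, this forces $m'=m$ and $\theta=\vartheta+o(1)$. By \cref{lem:passage}, the spikes depend continuously on $(p,\vartheta)$. Hence $R$ is a continuous map from $\mathcal K$ to $X$. Its range is relatively compact by \cref{lem:linear} and the bound $\tilde\nu\le Ce^{-|\xi|}$. By \eqref{eq:R}, $\|R\|_{C^1}=o(m^{-1/2})$.

Put $\lambda=\ell(R)$, so that $R-\lambda\chi\in X_0$. Let $Q$ be the nearest-point projection of $\R$ onto $[\epsilon/2,1-\epsilon/2]$. The map
\[
(p,\vartheta)\longmapsto\big(\cL^{-1}(R-\lambda\chi),\ Q(\vartheta-\lambda)\big)
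\]
sends $\mathcal K$ continuously into a compact subset of $\mathcal K$. By Schauder's theorem it has a fixed point. At this point, \eqref{eq:balance} and \eqref{eq:E} give
\[
\frac\lambda c\big(1+o(1)\big)=\sigma(\vartheta-\Theta)+o(1).
\]
If $\lambda>0$, the equation $\vartheta=Q(\vartheta-\lambda)$ forces $\vartheta=\epsilon/2$, and the right-hand side is negative. If $\lambda<0$, it forces $\vartheta=1-\epsilon/2$, and the right-hand side is positive. Both are impossible for large $m$, so $\lambda=0$.

Thus \eqref{eq:wave} holds, and we have an $m$-spike wave. Its profile is $S=Y+cY'$, so it is transversal by \cref{lem:passage}. Estimate \eqref{eq:delta} holds as before, and gives the bounds on $S-U$ and on $cm$. \hfill$\square$

\subsection{Proof of \cref{pr:example}}

For small $\eta>0$, let $u(x)=1+\eta(1-x^2)$ and $M_j=\int x^jf(u)\diff x$. Put $w(x)=\eta(3-x^2)/M_0$ on $[-4,4]$. Extend $w$ to a smooth, even, compactly supported function that is nonpositive outside this interval. Let
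\[
b=1-\eta(2-M_2/M_0)<1,\qquad U=b+w*f(u).
\]
Then $U=u$ on $[-3,3]$ and $U\le b$ elsewhere. So $U$ is a bump with $a=1$, and $w(0)+w(2)=2\eta/M_0>0$.

The compact operator $p\mapsto w*(f'(U)p)$ depends only on the restriction of $p$ to $[-1,1]$, and its values are polynomials of degree at most two there. Its nonzero eigenvalues are therefore those of the operator
\[
p\longmapsto\int_{-1}^1\big(3-(x-y)^2\big)p(y)\,\frac{\eta f'(u(y))}{M_0}\diff y
\]
on such polynomials. As $\eta\to0$, we have $M_0\sim2/\log(1/\eta)$. For fixed $y_0\in(0,1)$, the density $\eta f'(u)/M_0$ tends to $0$ uniformly on $[-y_0,y_0]$, while
\[
\int_{y_0}^1y\,\frac{\eta f'(u(y))}{M_0}\diff y=\frac{f(u(y_0))}{2M_0}\longrightarrow\frac14 .
\]
So this density converges weakly to $\frac14(\delta_{-1}+\delta_1)$. The limit operator has eigenvalues $1$, $1/2$ and $0$. For small $\eta$, the eigenvalue $1$ belonging to $U'$ is therefore simple, and all other eigenvalues have real part less than $1$. This is the claim. \hfill$\square$

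\end{document}
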